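# Separating Optimization and Regularization Paths under Loss-Dependent Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Suggala, Prasad and Ravikumar compared continuous time gradient descent with $L_2^2$ regularization. We ask how much closer the two paths can be brought when the penalty may be chosen with full knowledge of the loss, provided it is nondecreasing along rays from the initialization. Errors are measured relative to the iterate's distance from the initialization. For $m$-strongly convex, $M$-smooth losses with $\kappa=m/M$, the worst-case error is positive for every $\kappa<1$ and is asymptotic to $\frac{1-\kappa}{2e^2}e^{-\pi/(1-\kappa)}$ as $\kappa\to1$. One convex penalty per trajectory attains this rate, and nonconvex or time-dependent penalties do not improve its constant. For smooth convex losses, with a separate penalty allowed at each stopping time, the worst-case error is exactly $\cos\psi_*=0.4246\ldots$, where $\tan\psi_*=1+\psi_*$. The upper bounds hold in every dimension, and the matching examples are two-dimensional.

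## 1 Introduction

Early stopping is often analyzed by comparing it with a penalized problem. For least squares the comparison can be made exact: each iterate of gradient descent (GD) solves a generalized ridge problem, whose matrix depends on the design and on the stopping time [Santos, 1996, Ali et al., 2019]. Suggala et al. [2018] proposed a pointwise comparison for general losses. For strongly convex and smooth losses they state a bound on the distance between the GD path and the $L_2^2$ regularization path, and they suggest that a better matching of time to penalty level would improve it. They also give a convex loss on which the two paths have different limits.

Later work has sharpened both sides of this picture. For every smooth convex loss, Wu et al. [2025] show that a GD iterate started at the origin is within $1/\sqrt2$ times its norm of an $L_2^2$ regularized solution. Paik et al. [2025] compare the penalized objective values. On the negative side, Dauber et al. [2020] fix a regularizer from a broad class and then construct a convex loss on which GD is not Pareto optimal for it. For stochastic GD they also treat regularizers that depend on the distribution, though not on the sample.

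None of these lower bounds applies to a penalty that depends on the loss being minimized, although the exact result for least squares uses such a penalty. The closest earlier work is by Qian and Qian [2019], who give a geometric condition under which an optimization path is exactly the solution path of some convex penalty. Our question is quantitative: how far can GD be from the solutions of *all* penalized problems? The answer limits every improvement of the comparison of Suggala et al. that changes the time scale or uses another penalty centered at the initialization.

We answer this question for continuous time GD at both ends of the range of condition numbers. For strongly convex losses we find the asymptotic error of the best penalty as the condition number tends to one, including its constant. We also give an explicit bound that is optimal up to an absolute factor at every condition number. For convex losses we find the exact worst-case relative distance from an iterate to the set of all regularized solutions. To our knowledge, these are the first sharp bounds on this distance for loss-dependent penalties.

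## 2 Strongly Convex Loss

Throughout, $f:\mathbb R^p\to\mathbb R$ is convex with Lipschitz gradient, $\|\cdot\|$ is the Euclidean norm, and $\theta_0$ is not a minimizer of $f$. The *optimization path* solves
$$\dot\theta(t)=-\nabla f(\theta(t)),\qquad\theta(0)=\theta_0 .$$

A *penalty* is a function $R:\mathbb R^p\to\mathbb R\cup\{\infty\}$ that is finite at $\theta_0$ and nondecreasing along every ray from $\theta_0$. Every convex function minimized at $\theta_0$ qualifies, including the Bregman divergences $D_\phi(\cdot,\theta_0)$ used by Suggala et al. So do nonconvex functions such as $\|\theta-\theta_0\|_q^q$ with $0<q<1$. Some centering is necessary, since a strong penalty centered at $\theta(t)$ approximates $\theta(t)$ trivially.

A *regularized solution* is a local minimizer of $f+R/\nu$ with finite value, for some penalty $R$ and some $\nu>0$.

**Lemma 1.** *The set of all regularized solutions is*
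$$V=\{u:\langle\nabla f(u),u-\theta_0\rangle\le0\}.$$
*If the inequality is strict at $u$, then $u$ is the unique minimizer of $f(\theta)+\frac12(\theta-\theta_0)^TQ(\theta-\theta_0)$ for some positive definite $Q$.*

For $0<m<M$, let $\mathcal F_{m,M}$ be the class of $m$-strongly convex functions with $M$-Lipschitz gradient. Write $\kappa=m/M$, and let $\hat\theta$ be the minimizer of $f$. For a finite convex penalty $R$, the *regularization path* is
$$\underline\theta_R(\nu)=\operatorname*{argmin}_\theta\ f(\theta)+\frac1\nu R(\theta).$$
Our first result shows what a penalty adapted to $f$ can achieve.

**Theorem 1.** *For every $f\in\mathcal F_{m,M}$ and $\theta_0$, there are a finite convex penalty $R$ and an increasing function $\nu(t)$ such that, for all $t\ge0$,*
$$\|\theta(t)-\underline\theta_R(\nu(t))\|\le\frac{\|\nabla f(\theta_0)\|}{m}\cdot\frac{1-\kappa}{1+\kappa}\exp\Big(-\frac{\pi\sqrt\kappa}{1-\kappa}\Big).$$

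The bound stated in Theorem 1 of Suggala et al. has the same prefactor $\|\nabla f(\theta_0)\|/m$. Its coefficient, maximized over $t$, is of order $1-\kappa$. That coefficient is about $0.2$ at $\kappa=0.5$ and about $0.03$ at $\kappa=0.9$. The corresponding coefficients above are less than $0.004$ and $10^{-14}$.

Our penalty is built from the trajectory, so it does not define a practical estimator. Its role is to show how strong a lower bound can be. The next theorem shows that the exponentially small error cannot be removed. Define
$$\Psi(\kappa)=\frac{1-\kappa}{2e^2}\exp\Big(-\frac{\pi}{1-\kappa}\Big).$$

**Theorem 2.** *For all $0<m<M$, there are $f\in\mathcal F_{m,M}$ on $\mathbb R^2$, a point $\theta_0$ and a time $t$ such that*
$$\operatorname{dist}(\theta(t),V)\ge\frac{1+\kappa}{2}\,\Psi(\kappa)\,\|\theta_0-\hat\theta\|,\qquad\|\theta(t)-\hat\theta\|\le e^{-\pi/(1-\kappa)}\|\theta_0-\hat\theta\|.$$

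It follows that Theorem 1 is optimal up to an absolute factor for every $\kappa$. Indeed, its coefficient is at most $2e^{2+\pi}\Psi(\kappa)$. Since $\|\theta_0-\hat\theta\|\ge\kappa\|\nabla f(\theta_0)\|/m$, Theorem 2 forces a coefficient of at least $\frac38\Psi(\kappa)$ when $\kappa\ge\frac12$. For $\kappa<\frac12$, the example in $\mathcal F_{m,2m}\subset\mathcal F_{m,M}$ forces an absolute constant.

The trajectory in Theorem 2 is a logarithmic spiral. Gradient trajectories of convex functions are known to be able to spiral [Daniilidis et al., 2010], and rotating trajectories have been used in lower bounds for the heavy-ball method [Goujaud et al., 2023, Hernanz, 2026]. We show that our spiral is asymptotically extremal for the present problem. Define
$$\Gamma_{\rm pt}(\kappa)=\sup_{f,\theta_0}\ \sup_{t>0}\frac{\operatorname{dist}(\theta(t),V)}{\|\theta(t)-\theta_0\|},\qquad
\Gamma_{\rm path}(\kappa)=\sup_{f,\theta_0}\ \inf_{R,\nu}\ \sup_{t>0}\frac{\|\theta(t)-\underline\theta_R(\nu(t))\|}{\|\theta(t)-\theta_0\|}.$$
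Here $f$ ranges over $\mathcal F_{m,M}$ in all dimensions, $R$ over finite convex penalties, and $\nu$ over increasing functions. The first quantity allows a new, possibly nonconvex, penalty at each time. The second requires one convex penalty for the whole path. Thus $\Gamma_{\rm pt}\le\Gamma_{\rm path}$.

**Theorem 3.** *For every $\kappa\in(0,1)$ we have $\Gamma_{\rm pt}(\kappa)\ge\Psi(\kappa)/3$. Moreover,*
$$\lim_{\kappa\to1}\frac{\Gamma_{\rm pt}(\kappa)}{\Psi(\kappa)}=\lim_{\kappa\to1}\frac{\Gamma_{\rm path}(\kappa)}{\Psi(\kappa)}=1.$$

The exponential arises because GD can leave $V$ only after its direction has turned through a right angle. For $\kappa$ near one this takes a long time, and by then GD has nearly converged. Pointwise Hessian bounds control the turning rate well enough for Theorem 1, but they lose a factor $e^{\pi/2}$ in Theorem 3. To recover that factor, we show that a gradient field cannot sustain the largest instantaneous rate of winding (Lemma 5).

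## 3 Convex Loss

Let $\psi_*=1.1322\ldots$ be the root of $\tan\psi=1+\psi$ in $(0,\pi/2)$, and let
$$c_*=\cos\psi_*=0.4246\ldots$$

**Theorem 4.** *Let $f$ be convex with Lipschitz gradient. It need not have a minimizer. For every $t>0$,*
$$\operatorname{dist}(\theta(t),V)\le c_*\|\theta(t)-\theta_0\|.$$
*The same bound holds for the distance to the set of generalized ridge solutions with positive definite $Q$.*

**Theorem 5.** *For every $c<c_*$, there is a strongly convex loss on $\mathbb R^2$ of the form*
$$f(\theta)=\sum_{j=0}^N\alpha_j\big(b_j-\langle d_j,\theta\rangle\big)_+^2+\alpha\|\theta\|^2,\qquad\alpha_j,\alpha>0,$$
*such that GD started at $0$ satisfies $\operatorname{dist}(\theta(t),V)>c\|\theta(t)\|$ at some time $t$. Consequently, $\Gamma_{\rm pt}(\kappa)\to c_*$ as $\kappa\to0$.*

So for a linear model with two parameters and a weighted one-sided squared loss, an iterate can be more than $42\%$ of its norm away from every regularized solution. By comparison, the two limits in Lemma 1 of Suggala et al. differ by less than $1\%$ of their distance from the initialization, and that example concerns one fixed penalty.

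Theorem 5 also limits improvements of the constant $1/\sqrt2$ of Wu et al. No choice of penalties can replace it by a number below $c_*$. By Theorem 4, quadratic penalties that depend on the loss and the time achieve every number above $c_*$.

The extremal trajectory consists of a circular arc, an involute of a circle, and a second circular arc. Involutes are known to bound planar steepest descent curves [Manselli and Pucci, 1991, Longinetti et al., 2016]. Our obstacle is a ball disjoint from $V$, which need not lie in a sublevel set, and our argument applies in every dimension. The example uses rapidly decreasing weights to make the flow perform prescribed motions in sequence, an idea that goes back to Baillon [1978].

**Smoothness and step size.** Convolving $f$ with a narrow mollifier preserves $\mathcal F_{m,M}$ and changes $\nabla f$ by a uniformly small amount. It therefore changes $\theta(t)$ little, and a compact ball disjoint from $V$ stays disjoint from it. Hence Theorems 2 and 5 have $C^\infty$ examples, with arbitrarily small loss in the constants. By convergence of Euler's method, the same lower bounds hold for discrete GD with all sufficiently small step sizes.

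## 4 Summary and Future Work

We determined how closely regularization centered at the initialization can approximate continuous time GD when the penalty may depend on the loss. The worst-case relative distance from an iterate to the regularized solutions is asymptotic to $\Psi(\kappa)$ as $\kappa\to1$ and tends to $c_*$ as $\kappa\to0$.

As $\kappa\to1$, one convex penalty does as well as a separate penalty at each time. We do not know whether this remains true as $\kappa\to0$. Theorem 5 and the small-step limit of the bound of Wu et al. place $\lim_{\kappa\to0}\Gamma_{\rm path}(\kappa)$ in $[c_*,1/\sqrt2]$. We also leave open the sharp constants for large step sizes and for mirror descent.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Preliminaries

In Appendices A–C, and in the proofs of Lemmas 2, 3 and 5, we rescale $f$ and time so that
$$m=1-\delta,\qquad M=1+\delta,\qquad\delta=\frac{1-\kappa}{1+\kappa}.$$
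We also translate so that $\hat\theta=0$ and $f(0)=0$. It is standard that $f\in\mathcal F_{1-\delta,1+\delta}$ exactly when $f=\frac12\|\cdot\|^2+\delta h$ with $\nabla h$ being 1-Lipschitz.

Write $g(t)=\nabla f(\theta(t))$, $n=g/\|g\|$ and $r=\|\theta\|$. The function $g$ is Lipschitz. It never vanishes, by uniqueness of solutions of the ODE. Almost everywhere,
$$\|\dot g+g\|\le\delta\|g\|.\tag1$$
From (1), strong convexity and smoothness, we have for $s\le t$
$$\|\dot n\|\le\delta,\qquad\|g(t)\|\le e^{-m(t-s)}\|g(s)\|,\qquad r(t)\le e^{-m(t-s)}r(s),\qquad\|g\|\le Mr.\tag2$$

Call a pair $s<t$ a *reversal* if $\langle\dot\theta(t),\theta(t)-\theta(s)\rangle\le0$. We use two lemmas, proved in Appendix F.

**Lemma 2.** *Every reversal satisfies $t-s\ge\pi/(2\delta)$ and $\|g(t)\|\le E\|g(s)\|$, where $E=\exp(-\pi\sqrt\kappa/(1-\kappa))$.*

**Lemma 3.** *Suppose that $T>0$ and $[0,T]$ contains no reversal. Then there are a finite convex penalty $R$ and an increasing $\nu$ such that $\underline\theta_R(\nu(t))=\theta(t)$ for $t\le T$, and*
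$$\|\theta(t)-\underline\theta_R(\nu(t))\|\le\delta\,m^{m/\delta}\,\frac{\|g(T)\|}{m}\qquad\text{for }t\ge T.$$

The exact representation on $[0,T]$ is in the spirit of Qian and Qian [2019] and Durand-Cartagena and Lemenant [2019]. We give a direct construction because we also need to control the path after time $T$.

### A.2 Main Proof

Since $m^{m/\delta}<1$ and $\|g\|$ decreases continuously to zero, we can choose $T>0$ with
$$E<\frac{\|g(T)\|}{\|g(0)\|}\le E\,m^{-m/\delta}.$$
By Lemma 2, $[0,T]$ contains no reversal. Lemma 3 then bounds the error at all times by $\delta E\|g(0)\|/m$. ∎

## B Proof of Theorem 2

We use the following extension theorem [Wells, 1973; Azagra et al., 2017, Proposition 3.2 and Theorem 3.4].

**Lemma 4.** *Let $X\subset\mathbb R^p$, $h:X\to\mathbb R$ and $G:X\to\mathbb R^p$. Then $h$ extends to a function on $\mathbb R^p$ whose gradient is 1-Lipschitz and equals $G$ on $X$ if and only if, for all $x,y\in X$,*
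$$\Big|h(x)-h(y)-\tfrac12\langle G(x)+G(y),x-y\rangle\Big|\le\tfrac14\|x-y\|^2-\tfrac14\|G(x)-G(y)\|^2.\tag3$$

**The loss.** Identify $\mathbb R^2$ with $\mathbb C$. Put $\sigma=1/(1+\delta)$ and $k=\delta\sigma=(1-\kappa)/2$. On the spiral $X=\{e^{(-1+ik)t}:t\ge0\}$, prescribe
$$h(x)=\tfrac12\sigma k|x|^2,\qquad G(x)=-i\sigma x.$$
By rotation and scaling, it suffices to check (3) for $x=1$ and $y=e^{(-1+ik)\tau}$ with $\tau\ge0$. Let $C(\tau)=\cosh\tau-\cos k\tau$. The left and right sides of (3) are
$$\sigma e^{-\tau}(k\sinh\tau-\sin k\tau)\qquad\text{and}\qquad\tfrac12(1-\sigma^2)e^{-\tau}C(\tau).$$
We have $(1-\sigma^2)/(2\sigma)=k(1+\delta/2)\ge k+k^2/2$. It therefore suffices to show that
$$J(\tau)+\tfrac12k^2C(\tau)\ge0,\qquad\text{where }J(\tau)=ke^{-\tau}+\sin k\tau-k\cos k\tau.$$
Since $J(0)=0$ and $(e^\tau J)'=(1+k^2)e^\tau\sin k\tau$, we have $J\ge0$ on $[0,\pi/k]$. For $\tau>\pi/k$, we have $J\ge-3/2$ and $\frac12k^2C\ge k^2\tau^2/4>\pi^2/4$. This proves (3).

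Extend $h$ by Lemma 4, and let $f=\frac12|\cdot|^2+\delta h$. On $X$ we have $\nabla f(x)=(1-ik)x$. Hence the path from $\theta_0=1$ is $\theta(t)=e^{(-1+ik)t}$, and $\hat\theta=0$.

**The distance to $V$.** Every $u\in V$ satisfies
$$\operatorname{Re}\nabla f(u)=\langle\nabla f(u),\theta_0\rangle\ge\langle\nabla f(u),u\rangle\ge0.$$
Choose $t$ with $kt=\pi/2+2\arctan k$. Then $\pi/(2k)\le t\le\pi/(2k)+2$, and
$$\operatorname{Re}g(t)=e^{-t}(\cos kt+k\sin kt)=-ke^{-t}\le-\Psi(\kappa).$$
Thus $M\|u-\theta(t)\|\ge\Psi(\kappa)$ for all $u\in V$. Finally, $1/M=(1+\kappa)/2$ and $|\theta(t)|\le e^{-\pi/(2k)}=e^{-\pi/(1-\kappa)}$. ∎

## C Proof of Theorem 3

Theorem 2 and the triangle inequality give
$$\Gamma_{\rm pt}(\kappa)\ge\frac{1+\kappa}{2\,(1+e^{-\pi/(1-\kappa)})}\,\Psi(\kappa).$$
The fraction exceeds $1/3$ and tends to $1$ as $\kappa\to1$. It remains to bound $\Gamma_{\rm path}$ from above.

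Let $\ell(t)=\log(r(0)/r(t))$ and $\beta=1-\delta+6\delta^2$. The next lemma is proved in Appendix F.

**Lemma 5.** *If $\delta\le1/4$, then $\angle(\theta(0),\theta(t))\le\delta\beta\,\ell(t)+2\delta^{3/2}$ for all $t\ge0$.*

**Step 1: contraction before a reversal.** We show that every reversal satisfies $r(t)\le\varepsilon_\delta\,r(s)$, where $\varepsilon_\delta$ depends only on $\delta$ and
$$\varepsilon_\delta=(1+o(1))\,e^{-1-\pi/(1-\kappa)}\qquad(\delta\to0).\tag4$$

Shift time and rescale space so that $s=0$ and $r(0)=1$. Fix $A>0$. The error terms below depend only on $A$ and $\delta$.

By Lemma 2 and (2), for small $\delta$ we have $t\ge A$ and $r(t)\le e^{-m\pi/(2\delta)}=o(\delta)$. The reversal condition gives $\langle n(t),\theta(0)\rangle\le\langle n(t),\theta(t)\rangle\le r(t)$. Therefore
$$\angle(\theta(0),n(t))\ge\pi/2-o(\delta).\tag5$$

Let $t'=t-A$. Since $\ell(t')\le\ell(t)-mA$, Lemma 5 gives
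$$\angle(\theta(0),\theta(t'))\le\delta\beta\,\ell(t)-\delta A+o(\delta).\tag6$$

Next, $\theta(t')=\int_0^\infty g(t'+u)\,du$. Projecting orthogonally to $n(t)$ and using (2), we get
$$\sin\angle(\theta(t'),n(t))\le M\delta\int_0^\infty e^{-mu}|u-A|\,du=\delta(A-1+2e^{-A})+o(\delta).$$
This angle is acute for small $\delta$, because $\angle(\theta(t'),n(t'))\le\arccos\kappa$ and $\angle(n(t'),n(t))\le\delta A$. Hence
$$\angle(\theta(t'),n(t))\le\delta(A-1+2e^{-A})+o(\delta).\tag7$$

Combine (5)–(7) by the triangle inequality for angles. Since $1/\beta=1+\delta+O(\delta^2)$, we obtain
$$\ell(t)\ge\frac{\pi}{2\delta}+\frac\pi2+1-2e^{-A}-o(1).$$
Now $\frac{\pi}{2\delta}+\frac\pi2=\frac\pi{1-\kappa}$. Letting $\delta\to0$ and then $A\to\infty$ proves (4).

**Step 2: the penalty.** For small $\delta$, choose $T>0$ with $r(T)=(1+\delta)\varepsilon_\delta\,r(0)$. By Step 1, $[0,T]$ contains no reversal, so Lemma 3 applies. The error is zero for $t\le T$. For $t\ge T$ we have $\|\theta(t)-\theta_0\|\ge r(0)-r(T)$, so the relative error is at most
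$$\delta\,m^{m/\delta}\,\frac Mm\,\frac{r(T)}{r(0)-r(T)}.$$
Since $m^{m/\delta}\to1/e$ and $\delta\sim(1-\kappa)/2$, this is $(1+o(1))\Psi(\kappa)$. ∎

## D Proof of Theorem 4

Take $\theta_0=0$ and $y=\theta(t_1)$ with $t_1>0$. We may assume $p\ge2$, by adding a coordinate on which $f$ does not depend.

Suppose that a closed ball $B$ centered at $y$, of radius $0<\rho<\|y\|$, satisfies
$$\langle\nabla f(u),u\rangle\ge0\qquad\text{for all }u\in B.\tag8$$
By Lemma 1, it suffices to prove $\rho\le c_*\|y\|$.

Rescale so that $\rho=1$. Write $y=Le_1$, where $e_1$ is a unit vector and $L=\sec\psi$ with $\psi\in(0,\pi/2)$. Since $\tan\psi-\psi$ is increasing, we must show that $\tan\psi-\psi\ge1$.

### D.1 A Lyapunov Function

Define
$$H(a)=\begin{cases}(L-1)\sin a,&-\pi/2\le a\le0,\\ L\sin a-a,&0\le a\le\psi,\\ \tan\psi-\psi,&\psi\le a\le\pi/2.\end{cases}\tag9$$
This function is nondecreasing, its derivative is Lipschitz, and $H'(\pm\pi/2)=0$. For a unit vector $v\perp e_1$, put
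$$\xi_a=\sin a\;e_1+\cos a\;v,\qquad d_a=\cos a\;e_1-\sin a\;v,\qquad w_a=y-d_a.$$
The vectors $\xi_a$ and $d_a$ are orthonormal, and $w_a\in B$. Differentiating in $a$ gives $\xi_a'=d_a$ and $w_a'=\xi_a$. Define the 1-Lipschitz function
$$\Phi(x)=\max_{a,v}\ \big[\langle x,\xi_a\rangle-H(a)\big].$$

**Claim.** *If $f(x)\ge f(y)$ and $\Phi(x)>\psi$, then $\langle\nabla f(x),\xi_a\rangle\ge0$ for some maximizing pair $(a,v)$.*

*Proof.* Choose $v$ so that $x=x_1e_1+x_2v$ with $x_2\ge0$. This $v$ is optimal for every $a$. Let $a$ be a maximizer.

The derivative $\langle x,d_a\rangle-H'(a)$ vanishes at $a$. This is true even at an endpoint, since the derivative equals $x_2\ge0$ at $-\pi/2$ and $-x_2\le0$ at $\pi/2$. Therefore
$$x=(\Phi(x)+H(a))\,\xi_a+H'(a)\,d_a.\tag{10}$$
Also, (8) shows that $f$ is nondecreasing on the segment from $w_0=(L-1)e_1$ to $y$. So $f(w_0)\le f(y)\le f(x)$.

**Case 1: $a\le0$.** Equation (10) reads $x=w_0+\Phi(x)\xi_a$. Convexity gives $\langle\nabla f(x),x-w_0\rangle\ge f(x)-f(w_0)\ge0$.

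**Case 2: $a\ge\psi$.** Equation (10) reads $x=\lambda\xi_a$ with $\lambda>\tan\psi$. The point $u=(\tan\psi)\xi_a$ lies in $B$, because
$$\|u-y\|^2=\tan^2\psi-2L\tan\psi\sin a+L^2\le L^2-\tan^2\psi=1.$$
Convexity along the ray and (8) give $\langle\nabla f(x),\xi_a\rangle\ge\langle\nabla f(u),\xi_a\rangle\ge0$.

**Case 3: $0<a<\psi$.** Equation (10) reads $x=w_a+(\Phi(x)-a)\xi_a$, with $\Phi(x)-a>0$. Suppose for contradiction that $\langle\nabla f(x),\xi_a\rangle<0$. Then $f(w_a)>f(x)$.

Let $b$ be the largest number in $[0,a]$ with $f(w_b)\le f(x)$. Then $b<a$ and $f(w_b)=f(x)$. Put $G=\nabla f(w_b)$. Maximality of $b$ and (8) give
$$\langle G,\xi_b\rangle\ge0,\qquad\langle G,w_b\rangle\ge0.$$
Every point of $B$ makes an angle at most $\arcsin(1/L)=\pi/2-\psi$ with $e_1$. Hence $w_b$ is a positive multiple of $\xi_{b'}$ for some $b'\in[\psi,\pi/2]$.

The two inner products cannot both vanish. If they did, $w_b$ would minimize $f$ on the plane spanned by $e_1$ and $v$. So would $x$, contrary to our supposition.

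Every $\xi_c$ with $b<c<b'$ is a combination of $\xi_b$ and $\xi_{b'}$ with positive coefficients, so $\langle G,\xi_c\rangle>0$. Since
$$x-w_b=\int_b^a\xi_c\,dc+(\Phi(x)-a)\,\xi_a,$$
we get $\langle G,x-w_b\rangle>0$. Convexity then gives $f(x)>f(w_b)$, a contradiction. ∎

### D.2 Main Proof

On $[0,t_1]$, the function $\Phi(\theta(t))$ is Lipschitz and $f(\theta(t))\ge f(y)$. At an interior time where it is differentiable, its derivative equals $\langle\dot\theta(t),\xi_a\rangle$ for every maximizing pair. This is because the corresponding term of the maximum touches it from below.

By the Claim, the derivative is nonpositive almost everywhere on the set where $\Phi(\theta(t))>\psi$. Hence
$$\Phi(y)\le\max\{\psi,\Phi(0)\}=\max\{\psi,L-1\}.$$
On the other hand, taking $a=\pi/2$ gives $\Phi(y)\ge L-\tan\psi+\psi$. This exceeds $\psi$, so it is at most $L-1$. Thus $\tan\psi-\psi\ge1$. ∎

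## E Proof of Theorem 5

Use the notation of Appendix D in $\mathbb R^2$, with $\psi=\psi_*$, $L=1/c_*$, $e_1=(1,0)$, $v=(0,1)$ and $y=(L,0)$.

For an integer $N$, let $\Delta=\pi/N$ and $a_j=-\pi/2+j\Delta$ for $0\le j\le N$. Abbreviate $d_j=d_{a_j}$, $\xi_j=\xi_{a_j}$ and $b_j=H'(a_j)$. Define the half-planes $P_j=\{x:\langle d_j,x\rangle\ge b_j\}$ and the loss
$$f_\varepsilon(\theta)=\frac12\sum_{j=0}^N\varepsilon^j\big(b_j-\langle d_j,\theta\rangle\big)_+^2+\frac{\varepsilon^{N+1}}2\|\theta\|^2.$$

**Step 1: a polygon ending near $y$.** Let $z_0=0\in\partial P_0$. Let $z_j=z_{j-1}+\lambda_jd_j$ be the orthogonal projection of $z_{j-1}$ onto the line $\partial P_j$. Writing $z_j=\sigma_j\xi_j+b_jd_j$, we have $\sigma_0=0$ and
$$\sigma_j=\sigma_{j-1}\cos\Delta+b_{j-1}\sin\Delta,\qquad\lambda_j=b_j-b_{j-1}\cos\Delta+\sigma_{j-1}\sin\Delta.$$
The first recursion gives $|\sigma_j|\le\pi\max H'$. Summing it then gives $\sigma_j=H(a_j)+L-1+O(\Delta)$, uniformly in $j$. Since $H(\pi/2)=1$, we get $z_N=\sigma_Ne_1\to y$ as $N\to\infty$.

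The second recursion gives
$$\lambda_j=\int_{a_{j-1}}^{a_j}\big(H''(a)+H(a)+L-1\big)\,da+O(\Delta^2).$$
On the three intervals in (9), the integrand equals $L-1$, $L-1-a$ and $L$ respectively. It is therefore at least $L-1-\psi_*=\sec\psi_*-\tan\psi_*>0$.

Fix $N$ so large that every $\lambda_j$ is positive and $\sigma_N\ge L-1$. Then $z_j$ is the projection of $z_{j-1}$ onto the half-plane $P_j$.

We claim that $z_j\in P_i$ whenever $i\le j$. We have
$$\langle d_i,z_j\rangle-b_i=\sum_{l=i+1}^j\lambda_l\cos(a_l-a_i).$$
The summands change sign at most once, from positive to negative. So the minimum over $j\in\{i,\dots,N\}$ occurs at an endpoint. At $j=i$ the value is zero. At $j=N$ it is $\sigma_N\cos a_i-H'(a_i)$, which is nonnegative because $H'(a)\le(L-1)\cos a$ for all $a$.

**Step 2: GD follows the polygon.** In Steps 2 and 3, constants may depend on $N$. For $1\le j\le N$, let
$$\zeta_j(t)=z_j+\exp(-\varepsilon^jt)(z_{j-1}-z_j).$$
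By Step 1, this curve lies in $P_i$ for every $i<j$, so those terms of $f_\varepsilon$ have zero gradient along it. The gradient of term $j$ is $\varepsilon^j(\zeta_j-z_j)$. Thus
$$\dot\zeta_j=-\nabla f_\varepsilon(\zeta_j)+O(\varepsilon^{j+1}).$$
By monotonicity of $\nabla f_\varepsilon$, the distance between $\zeta_j$ and any GD trajectory grows at rate at most $O(\varepsilon^{j+1})$.

Compare GD with $\zeta_1,\dots,\zeta_N$ in turn, following $\zeta_j$ for time $\varepsilon^{-j-1/2}$. Each stage adds an error $O(\sqrt\varepsilon+\exp(-\varepsilon^{-1/2}))$. Hence, with $t_\varepsilon=\sum_{j=1}^N\varepsilon^{-j-1/2}$, we have $\theta(t_\varepsilon)\to z_N$ as $\varepsilon\to0$.

**Step 3: a ball around $y$ misses $V$.** Fix $\rho<1$, and let $u=(u_1,u_2)$ satisfy $\|u-y\|\le\rho$. Then
$$\langle\nabla f_\varepsilon(u),u\rangle=\varepsilon^{N+1}\|u\|^2+\sum_{j=0}^NT_j,\qquad T_j=-\varepsilon^j\big(b_j-\langle d_j,u\rangle\big)_+\langle d_j,u\rangle.$$
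There are three kinds of terms.

- If $j=0$ or $a_j\ge\psi_*$, then $b_j=0$ and $T_j\ge0$. In particular, $T_0=(-u_2)_+^2$.
- If $0\le a_j\le\psi_*$, then $\langle d_j,u\rangle\ge L\cos a_j-\rho>b_j$, so $T_j=0$.
- If $-\pi/2<a_j<0$, then $T_j=O(\varepsilon)$. It is nonzero only when $(u_1-L+1)\cos a_j+u_2|\sin a_j|<0$. Since $u_1-L+1\ge1-\rho$, this forces $u_2<-(1-\rho)\sin\Delta$.

So whenever a negative term is present, $T_0\ge(1-\rho)^2\sin^2\Delta$, while the negative terms sum to $O(\varepsilon)$. For all small $\varepsilon$, it follows that $\langle\nabla f_\varepsilon(u),u\rangle>0$ throughout the ball.

Combining Steps 2 and 3,
$$\liminf_{\varepsilon\to0}\frac{\operatorname{dist}(\theta(t_\varepsilon),V)}{\|\theta(t_\varepsilon)\|}\ge\frac{\rho-\|z_N-y\|}{\|z_N\|}.$$
The right side tends to $1/L=c_*$ as $N\to\infty$ and $\rho\to1$.

Each $f_\varepsilon$ belongs to a class $\mathcal F_{m,M}$ with $m/M=\kappa$ for every sufficiently small $\kappa$. Together with Theorem 4, this gives $\Gamma_{\rm pt}(\kappa)\to c_*$. ∎

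## F Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 1

If $u\notin V$, a small move from $u$ toward $\theta_0$ decreases $f$ and does not increase any penalty. So $u$ is not a regularized solution.

If $u\in V$, then $u$ minimizes $f$ on the segment $[\theta_0,u]$. The function equal to $0$ on that segment and $\infty$ elsewhere is a penalty.

For the last assertion, let $x=u-\theta_0$ and $b=-\nabla f(u)$, so that $\langle b,x\rangle>0$. The matrix
$$Q=\frac{bb^T}{\langle b,x\rangle}+I-\frac{xx^T}{\|x\|^2}$$
is positive definite and satisfies $Qx=b$, which is the optimality condition. ∎

### F.2 Proof of Lemma 2

Since $\theta(s)-\theta(t)=\int_s^tg(u)\,du$, a reversal requires $\langle n(t),n(u)\rangle\le0$ for some $u\in[s,t]$. Hence $\int_s^t\|\dot n\|\ge\pi/2$, and (2) gives the first assertion.

Let $\lambda=-\frac d{dt}\log\|g\|$. Inequality (1) says that $(\lambda-1)^2+\|\dot n\|^2\le\delta^2$. This implies
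$$\|\dot n\|\le\frac{\delta}{\sqrt{1-\delta^2}}\,\lambda=\frac{1-\kappa}{2\sqrt\kappa}\,\lambda.$$
Integrating gives the second assertion. ∎

### F.3 Proof of Lemma 3

Let $\gamma:[0,S]\to\mathbb R^p$ parametrize $\theta([0,T])$ by arc length, and write $s(t)$ for the arc length at time $t$. The unit tangent $v=\gamma'$ is $K$-Lipschitz for some $K>0$. For $\Lambda\ge K/\kappa$, to be chosen large, define
$$R_s(x)=e^{\Lambda s}-1+\Lambda e^{\Lambda s}\langle v(s),x-\gamma(s)\rangle,\qquad R=\max\Big\{0,\ \max_{0\le s\le S}R_s\Big\}.$$

**Part 1: $t\le T$.** We claim that $R_s(\gamma(s'))\le e^{\Lambda s'}-1$ for all $s,s'\in[0,S]$. For $s'\ge s$, this follows from $\langle v(s),\gamma(s')-\gamma(s)\rangle\le s'-s$. For $s'=s-w<s$, it is equivalent to
$$\Lambda\langle v(s),\gamma(s)-\gamma(s-w)\rangle\ge1-e^{-\Lambda w}.\tag{11}$$

For $0\le u\le\min\{s,1/K\}$, we have
$$\langle v(s),v(s-u)\rangle\ge1-\tfrac12K^2u^2\ge e^{-Ku}\ge e^{-\Lambda u}.$$
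Integrating proves (11) when $w\le1/K$. On the compact set $\{1/K\le w\le s\le S\}$, the inner product in (11) is continuous, and it is positive because there is no reversal. So (11) also holds there once $\Lambda$ is large enough.

It follows that $R(\gamma(s))=R_s(\gamma(s))$ for all $s$. In particular $R(\theta_0)=0=\min R$, so $R$ is a finite convex penalty. Also, $\Lambda e^{\Lambda s}v(s)$ is a subgradient of $R$ at $\gamma(s)$. Since $v(s(t))=-n(t)$, we conclude that $\theta(t)=\underline\theta_R(\nu(t))$ for the increasing function
$$\nu(t)=\Lambda e^{\Lambda s(t)}/\|g(t)\|.$$

**Part 2: $t=T+\tau$ with $\tau>0$.** Set $\nu(t)=e^\tau\nu(T)$. Let $u$ be the unique point with $\nabla f(u)=e^{-\tau}g(T)$, and put $d=u-\theta(T)$.

The vector $\nabla f(u)-g(T)$ is a positive multiple of $v(S)$. Strong convexity and smoothness therefore give $\langle v(S),d\rangle\ge\kappa\|d\|$. Hence, for all $s\in[0,S]$,
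$$\langle v(s),d\rangle\le\Big(1+\frac{K(S-s)}\kappa\Big)\langle v(S),d\rangle\le e^{\Lambda(S-s)}\langle v(S),d\rangle.$$
Together with $R_s(\gamma(S))\le R_S(\gamma(S))$, this gives $R_s(u)\le R_S(u)$. Also $R_S(u)\ge0$. So $\Lambda e^{\Lambda S}v(S)$ is a subgradient of $R$ at $u$, and $u=\underline\theta_R(\nu(t))$.

By (1) and (2), $\big\|\frac d{d\tau}\big(e^\tau g(T+\tau)\big)\big\|\le\delta e^{\delta\tau}\|g(T)\|$. Integrating and using strong convexity,
$$m\|\theta(t)-u\|\le\|g(t)-e^{-\tau}g(T)\|\le(e^{-m\tau}-e^{-\tau})\|g(T)\|.$$
The factor $e^{-m\tau}-e^{-\tau}$ is largest when $e^{-\delta\tau}=m$, where it equals $\delta\,m^{m/\delta}$. ∎

### F.4 Proof of Lemma 5

Our normalization gives $h(0)=0$ and $\nabla h(0)=0$. Along the path, define
$$a=\frac{\langle\nabla h(\theta),\theta\rangle}{r^2},\qquad b=\frac{\|\nabla h(\theta)-a\theta\|}{r},\qquad q=\frac{2h(\theta)}{r^2},\qquad D=1-a^2-b^2.$$
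Inequality (3), applied to the points $\theta$ and $0$, gives $|q-a|\le D/2$. In particular $D\ge0$ and $|a|\le1$.

The direction $\theta/r$ moves with speed $\delta b$, and $\dot\ell=1+\delta a$. We have
$$b=\sqrt{1-a^2-D}\le1-\tfrac12(a^2+D).\tag{12}$$
Differentiating $q$ gives
$$\tfrac12\dot q=(q-a)(1+\delta a)-\delta b^2\le\tfrac12(1+3\delta)D-\delta(1-a^2).\tag{13}$$

Let $\eta=2\sqrt\delta\le1$, and define the locally Lipschitz function
$$W=\tfrac12(1-3\delta)\max\{-\eta,\min\{q,\eta\}\}.$$
We claim that, almost everywhere,
$$b+\dot W\le(1-\delta)(1+\delta a)+4\delta^2.\tag{14}$$

**Case 1: $|q|<\eta$.** By (13), $\dot W\le D/2-\delta+3\delta^2+\delta a^2$. With (12) and $\delta\le1/4$, this gives
$$b+\dot W\le1-\delta+3\delta^2-a^2/4.$$
Now (14) follows from $(1-\delta)(1+\delta a)\ge1-\delta-\delta|a|\ge1-\delta-\delta^2-a^2/4$.

**Case 2: $|q|\ge\eta$.** Here $W$ takes an extreme value, so $\dot W=0$ at almost every such time. We have $|a|+D/2\ge\eta$, and hence
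$$a^2+D\ge a^2+2(\eta-|a|)_+\ge\eta^2=4\delta.$$
By (12), $b\le1-2\delta\le(1-\delta)(1+\delta a)$, which proves (14).

The range of $W$ has length at most $2\sqrt\delta$, and $t\le\ell(t)/(1-\delta)\le\frac43\ell(t)$. Integrating (14) therefore gives
$$\int_0^tb\le(1-\delta+6\delta^2)\,\ell(t)+2\sqrt\delta.$$
Multiplying by $\delta$ bounds the angle between $\theta(0)$ and $\theta(t)$. ∎
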